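# On the Convergence of Tsetlin Machines for Noisy IDENTITY-, NOT- and AND Operators on $n$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tsetlin Machine (TM) learns conjunctive clauses with teams of finite automata. Its convergence theory mostly concerns noise-free data, and the known conditions for convergence under label noise are restricted to one input bit. In this article, we analyze a one-clause TM with $n$ input bits and input-dependent label noise. For the IDENTITY- and NOT operators, under every input distribution, we determine the interval of the granularity parameter in which the clause converges, exactly up to its endpoints. With fixed margins, the clause finds the operator from any initial state after $O(\log n)$ samples, which is optimal. The same interval governs conjunctions of any length, for a class of distributions that includes uniform inputs with any noise rate below $1/2$. There the convergence time is linear in the depth of the automata. We also show that our assumptions cannot simply be removed. In particular, a one-bit example contradicts an earlier prediction about rare patterns.

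## 1 Introduction

A Tsetlin Machine (TM) [1] represents a pattern by conjunctions of literals. Each literal is governed by a Tsetlin Automaton (TA) [2], a bounded counter whose position decides whether the literal is used. The learnt rules are easy to read, and training needs only increments and decrements. Training is nevertheless hard to analyze, because the feedback to each TA depends on the decisions of all the others.

Granmo [1] studied the Nash equilibria of the game between the TAs. The dynamics were first analyzed by Zhang, Jiao, Granmo and Goodwin [3], for one clause and one bit. They proved convergence to IDENTITY on noise-free data. For noisy data, they derived intervals of the granularity parameter $s$ by a quasi-stationary argument, in which one TA is frozen while the other moves. The noise-free two-bit operators were treated in [4], [5]. Zhang, Jiao and Granmo [6] extended the analysis to any number of bits and to irrelevant variables. They also showed that wrong labels prevent exact convergence, while reporting that learning remains efficient. Belaid et al. [7] treated general noise-free conjunctions, for a modified machine whose feedback ignores the clause. To our knowledge, no earlier result bounds the probability that a standard clause on many bits is correct under label noise, or the time it needs to become correct.

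We give such bounds for the one-clause machine of [3], with $n$ bits and $2N$ states per TA. The label noise may depend on the input, provided that its rate stays below $1/2$. The data determine an explicit interval $(s_-,s_+)$, and our results are as follows.

- For $s$ outside $[s_-,s_+]$, the clause does not converge (Proposition 1).
- For $s$ in $(s_-,s_+)$, the clause converges to IDENTITY or NOT however the $n$ bits are correlated. It needs $O(N)$ samples and errs with probability at most $4ne^{-\Omega(N)}$, with constants that depend only on two margins (Theorem 1).
- For $s$ in $(s_-,s_+)$, the clause converges to a conjunction of any length in $O(N)$ samples, under a condition on the negative inputs that the uniform distribution satisfies (Theorem 2). Some such condition is needed as soon as the conjunction has two literals (Proposition 2).
- When two patterns compete, the quasi-stationary prediction of [3] can be false, even over an infinite horizon (Theorem 3).

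No TA is frozen in our proofs. The general tools are standard: martingale concentration [9], fluid limits as in queueing theory [10], multi-step drift criteria [11], and exponential drift bounds [12].

Section 2 describes the machine and the data. Section 3 contains the results and their proofs, and Section 4 concludes.

## 2 Review of the Tsetlin Machine

### 2.1 Tsetlin Automata and the Clause

An input $X\in\{0,1\}^n$ has $2n$ literals $x_1,\neg x_1,\dots,x_n,\neg x_n$. The TA of a literal $e$ has a state $z_e\in\{1-N,\dots,N\}$, where $N$ is the *depth*. It includes $e$ when $z_e\ge1$.

The clause $C_t$ is the set of literals included at time $t$. We identify a clause $C$ with the function $C(X)=\prod_{e\in C}e(X)$, so the empty clause equals $1$. As in [3], there is one clause and no voting target.

### 2.2 The TM Game

The samples $(X_t,y_t)$ are independent and identically distributed.

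- Type I Feedback is given when $y_t=1$. If the clause and the literal are both true, the state rises with probability $(s-1)/s$. Otherwise it falls with probability $1/s$.
- Type II Feedback is given when $y_t=0$. The state rises if the clause is true and the literal is false.

Let $\xi_{e,t}$ be independent Bernoulli variables with mean $1/s$. The two rules combine into

$$
\Delta_e(t)=C_t(X_t)\,\mathbf 1\{e(X_t)=y_t\}-y_t\,\xi_{e,t}, \tag{1}
$$

and $z_e(t+1)$ is $z_e(t)+\Delta_e(t)$ clipped to $[1-N,N]$. Put $p=P(y=1)$ and $q=p/s$. When $C_t=C$, the conditional mean of $\Delta_e(t)$ is the *drift*

$$
d_e(C)=P(C=1,\ e=y)-q .
$$

In expressions of this kind the clause is fixed, and the probability refers to a fresh sample.

### 2.3 The Training Data in the $n$-bit Case

The intended operator is a nonempty clause $C^*$ with $P(C^*=1)>0$. Its literals are the *target* literals, denoted by $j$. All other literals are *wrong*, and are denoted by $\ell$. IDENTITY and NOT are the case $|C^*|=1$.

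Except in Section 3.4, we assume bounded noise in the sense of [8]. That is, for some $\kappa>0$ and every input of positive probability,

$$
w(X):=1-2P\big(y\ne C^*(X)\mid X\big)\ge\kappa .
$$

Define

$$
m=P(C^*=1,\ y=1),\qquad m'=\max_\ell P(C^*=1,\ \ell=y),
$$

$$
s_-=p/m,\qquad s_+=p/m',\qquad \gamma=\min(m-q,\ q-m'). \tag{2}
$$

We call $(s_-,s_+)$ the *window* and $\gamma$ the *margin*. The margin is positive exactly when $s$ lies in the window, and then $s>1$. A positive margin means that every TA is reinforced on average when the clause is $C^*$, which is an equilibrium condition of the kind studied in [1]. For one-bit IDENTITY, the window is the interval $(s_2,s_6)$ of [3], and without noise it is $(1,\infty)$.

We say that the TM *converges* to $C^*$ if, for all initial states,

$$
\lim_{N\to\infty}\limsup_{t\to\infty}P(C_t\ne C^*)=0 .
$$

This is the order of limits used for noisy data in [3].

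## 3 Analytical Procedure and Main Results for the $n$-bit Case

Throughout, $K$ is a positive constant that may change from line to line. It depends on the sample distribution and on $s$, but not on $N$, $t$ or the initial state.

### 3.1 The drifts and the necessity of the window

A clause is *clean* if $C\subseteq C^*$, and *dirty* otherwise. We use the same words for a time $t$, according to $C_t$. Let $\chi(C)$ be the indicator that $C$ is clean, and put

$$
f(C)=P(C=1,\ C^*=0),\qquad d_0(C)=P(C=1,\ y=1)-q .
$$

For a set $S$ of inputs, let $\mu^+(S)=E[w\mathbf 1_S\,C^*]$ and $\mu^-(S)=E[w\mathbf 1_S\,(1-C^*)]$. Since

$$
d_e(C)-d_0(C)=P(C=1,e=0,y=0)-P(C=1,e=0,y=1),
$$

we have

$$
d_e(C)=d_0(C)+\mu^-(C=1,e=0)-\mu^+(C=1,e=0). \tag{3}
$$

Taking $C=C^*$ gives $m-m'=\min_\ell\mu^+(\ell=0)$. Hence the window is empty only if some wrong literal can be added to $C^*$ without changing its value on the data.

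**Lemma 1.** *Let $\gamma>0$. For every clause $C$, literal $e$, target literal $j$ and wrong literal $\ell$:*

*(a) $d_e(C)=d_0(C)$ if $e\in C$, and $d_j(C)\ge d_0(C)+\kappa P(C=1,j=0)$.*

*(b) $d_\ell(C)\le f(C)-\gamma$. If $C$ is clean, then $d_j(C)\ge\gamma$.*

*(c) $d_e(C)+d_{\neg e}(C)$ does not depend on $e$.*

*(d) $d_j(C)-d_\ell(C)\ge\mu^-(C=1,j=0)-\mu^-(C=1,\ell=0)+2\gamma\chi(C)$.*

**Proof:** Part (a) follows from (3), because $j=0$ forces $C^*=0$. For (b), we have $P(C=1,\ell=y)\le m'+f(C)$. A clean clause is true whenever $C^*$ is, so it has $d_j(C)\ge d_0(C)\ge m-q$. The sum in (c) equals $P(C=1)-2q$. Part (d) follows from (3), since a clean clause has $\mu^+(C=1,\ell=0)=\mu^+(\ell=0)\ge m-m'\ge2\gamma$. ∎

Define the *signed states* $h_j=z_j$ and $h_\ell=1-z_\ell$. The clause equals $C^*$ exactly when all of them are at least $1$.

**Proposition 1.** *If $s<s_-$ or $s>s_+$, then for every $N$ and every initial state,*

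$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}P(C_t=C^*)\le\frac1{1+|\gamma|}<1 .
$$

**Proof:** Here $\gamma<0$. By (2), some signed state has expected increment at most $-|\gamma|$ whenever $C_t=C^*$. Its downward steps are not clipped at such times. At other times it gains at most $1$. Since it is bounded, every limit point $\varphi$ of the averages satisfies $-|\gamma|\varphi+(1-\varphi)\ge0$. ∎

We also need to control the fluctuations. Call a trajectory on $[0,T]$ *$R$-regular* if

$$
\Big|\sum_{i=t}^{t'-1}\big(\Delta_e(i)-d_e(C_i)\big)\Big|\le R\qquad\text{for all } e \text{ and all } 0\le t\le t'\le T .
$$

Hoeffding's lemma [9] states that $Ee^{\lambda(Y-EY)}\le e^{\lambda^2/2}$ when $|Y|\le1$. Applying it with Doob's maximal inequality at level $R/2$, for both signs and all $2n$ literals, gives

$$
P(\text{not $R$-regular})\le4n\,e^{-R^2/(8T)} . \tag{4}
$$

On an $R$-regular trajectory,

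$$
\begin{aligned}
z_e(t')-z_e(t)&\le\textstyle\sum_{i=t}^{t'-1}d_e(C_i)+R&&\text{if } z_e\ne1-N\text{ on }(t,t'],\\
z_e(t')-z_e(t)&\ge\textstyle\sum_{i=t}^{t'-1}d_e(C_i)-R&&\text{if } z_e\ne N\text{ on }(t,t'].
\end{aligned} \tag{5}
$$

Applying (5) from the last visit to the relevant end state, if there is one, yields

$$
\begin{aligned}
z_e(t')&\le\max\{z_e(t)-\gamma(t'-t),\,1-N\}+R&&\text{if } d_e\le-\gamma\text{ on }[t,t'),\\
z_e(t')&\ge\min\{z_e(t)+\gamma(t'-t),\,N\}-R&&\text{if } d_e\ge\gamma\text{ on }[t,t').
\end{aligned} \tag{6}
$$

### 3.2 The IDENTITY- and NOT case

**Theorem 1.** *Let $C^*$ be a single literal and let $s_-<s<s_+$. For every $n$, every input distribution, every $N$ and every initial state,*

$$
P(C_t\ne C^*)\le4n\exp\Big(-\frac{\gamma^7\kappa^3N}{2\cdot10^{10}}\Big)\qquad\text{for all } t\ge\frac{10^4N}{\gamma^3\kappa}.
$$

**Proof:** Write $C^*=\{j\}$, and set

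$$
R=\frac{\gamma^2\kappa N}{500},\qquad T=\Big\lfloor\frac{10^4N}{\gamma^3\kappa}\Big\rfloor,\qquad W=\Big\lfloor\frac N2\Big\rfloor .
$$

We may assume $R\ge1$, since otherwise the bound exceeds $1$. We show that every $R$-regular trajectory on $[0,T]$ has $C_T=C^*$. The theorem then follows from (4), applied to the $T$ steps before time $t$.

The measure $\mu^-$ is supported on $\{j=0\}$, so Lemma 1(d) gives

$$
d_j(C)-d_\ell(C)\ge\kappa P(C=1,\ell=1,j=0)+2\gamma\chi(C)\ge0 . \tag{7}
$$

Let $U=\max(0,\max_\ell z_\ell)$. We say that the target *leads* at a time when $z_j\ge U+5R$.

*Step 1: if the target leads at a time $\tau\le T-2N/\gamma$, then $C_T=C^*$.*

Suppose that $z_j$ first returns to $0$ at a time $\tau'\in(\tau,T]$. On $[\tau,\tau')$ we have $f(C_i)=0$, so all wrong literals have drift at most $-\gamma$. This interval contains a dirty time, since otherwise (6) would give $z_j(\tau')\ge4R$.

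Let $t$ be its last dirty time, and let $\ell$ be a wrong literal with $z_\ell(t)\ge1$. By (6) on $[t+1,\tau']$, we have $z_j(t)\le R+1$. Thus $(z_j-z_\ell)(t)\le R$.

Again by (6), $1-R\le z_\ell\le N-4R$ throughout $[\tau,t]$. Let $\sigma$ be the last time in $(\tau,t]$ with $z_j=N$, or $\sigma=\tau$ if there is none. In both cases $(z_j-z_\ell)(\sigma)\ge4R$. Then (5) and (7) give $(z_j-z_\ell)(t)\ge2R$, a contradiction.

So $j$ stays included on $[\tau,T]$. By (6), every wrong literal has $z_\ell(T)\le1-N+R\le0$.

*Step 2: choice of a time block.*

Put $L=\lceil6N/\gamma\rceil$ and $J=\lceil2N/R\rceil$, so that $JL\le T-2N/\gamma$. By Step 1, it suffices to derive a contradiction from the assumption that the target never leads on $[0,JL]$.

Let $G=\max(0,\max_\ell(z_\ell-z_j))$. We claim that $G(t')\le G(t)+2R$ whenever $t\le t'$. Fix $\ell$, and take the last time in $(t,t']$ with $z_\ell=1-N$ or $z_j=N$, or the time $t$ if there is none. At that time $z_\ell-z_j\le G(t)$. By (5) and (7), this difference then grows by at most $2R$.

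Since $0\le G<2N$, one of the $J$ consecutive blocks of length $L$, say $[t_1,t_2]$, has $G(t_1)-G(t_2)\le R$. Therefore

$$
G(t)-G(t')\le5R\qquad\text{for } t_1\le t\le t'\le t_2 . \tag{8}
$$

*Step 3: every dirty time $\tau\in[t_1+W,t_2]$ satisfies*

$$
U(\tau-W)\ge U(\tau)+\gamma W/2 . \tag{9}
$$

Put $t_0=\tau-W$. Call a time $t\in[t_0,\tau]$ *low* if it is dirty and $z_j(t)\le5R+1$.

Let $t$ be low, and choose $\ell$ with $z_\ell(t)=U(t)\ge1$. On $[t_0,t]$ we have $z_\ell\ge1-W>1-N$ and $z_j\le5R+1+W<N$, so (5) applies to both states. As the target does not lead, $(z_\ell-z_j)(t)\ge G(t)-5R$. By (5) and (8),

$$
\sum_{i=t_0}^{t-1}(d_j-d_\ell)(C_i)\le G(t_0)-\big(G(t)-5R\big)+2R\le12R .
$$

Since $\ell\in C_t$, the event $C_t=1$ implies $\ell=1$. Hence (7) gives

$$
\kappa\sum_{i=t_0}^{t-1}P(C_i=C_t=1,\ j=0)+2\gamma\sum_{i=t_0}^{t-1}\chi(C_i)\le12R . \tag{10}
$$

The literal $\ell$ no longer appears in (10). This is why the rest of the argument does not depend on $n$.

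We now bound the sum of $f(C_i)$ over $[t_0,\tau)$, separating three kinds of times.

- *Clean times.* The last of them is followed by a dirty time. That time is low, because $z_j<5R$ at a clean time without a lead. By (10), there are at most $6R/\gamma$ clean times.
- *Dirty times that are not low.* Here $j$ is included, so $f=0$.
- *Low times.* Let $Y(X)=(1-j(X))\sum_tC_t(X)$, summed over the low times in $[t_0,\tau)$. Expanding the square and using (10) gives $EY^2\le W+24WR/\kappa\le25WR/\kappa$. These times therefore contribute $EY\le5\sqrt{WR/\kappa}$.

Apply (5) and Lemma 1(b) to a wrong literal that attains $U(\tau)$. Since $R\le\gamma^2\kappa W/144$,

$$
U(\tau)-U(t_0)\le-\gamma W+6R/\gamma+5\sqrt{WR/\kappa}+R\le-\gamma W/2 .
$$

*Step 4: the contradiction.*

By (9), the time $\tau-W$ is dirty too, so (9) can be iterated backwards through the block. Starting from a dirty time $\tau\ge t_1+3N/\gamma$, this would give $U>N$. Hence all times in $[t_1+3N/\gamma,t_2]$ are clean.

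This interval contains at least $2N/\gamma$ steps. Lemma 1(b) and (6) give $z_j(t_2)\ge N-R\ge5R$, while $U(t_2)=0$. So the target leads at $t_2$, contrary to the assumption. ∎

**Remark 1.** For fixed $\gamma$ and $\kappa$, a depth and a sample size of order $\log(n/\delta)$ give error at most $\delta$. The order $\log n$ is optimal for the sample size. Uniform inputs with a constant noise rate allow $\gamma=\kappa/8$ for all $n\ge2$. Given the inputs, $t$ labels take at most $2^t$ values, so any learner needs $t\ge\log_2n-1$ to find a random relevant bit with probability $1/2$. We have not optimized the constants or the powers of $\gamma$ and $\kappa$.

### 3.3 The AND case

For longer conjunctions, a wrong literal can have a larger drift than a target literal. We say that the data satisfy *dominance* if

$$
\mu^-(C=1,j=0)\ge\mu^-(C=1,\ell=0) \tag{11}
$$

for every clause $C$, target literal $j\notin C$, and wrong literal $\ell$ with $\neg\ell\notin C$. In words, a missing target literal rejects at least as much of the accepted negative mass as a wrong literal does. By Lemma 1(d), dominance implies

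$$
d_j(C)-d_\ell(C)\ge2\gamma\chi(C)\qquad\text{whenever } j\notin C\text{ and }\neg\ell\notin C . \tag{12}
$$

Dominance does not restrict the class proportions, or the distribution and the noise on $\{C^*=1\}$. It always holds when $|C^*|=1$.

It also holds if, on $\{C^*=0\}$, the noise rate is constant and the input distribution is proportional to a product distribution $Q$ with $Q(j=0)\ge Q(\ell=0)$ for all $j,\ell$. Indeed, for $C,j,\ell$ as in (11),

$$
Q(C=1,j=0)\ge Q(C=1)Q(j=0)\ge Q(C=1)Q(\ell=0)\ge Q(C=1,\ell=0),
$$

and the first event lies in $\{C^*=0\}$. In particular, uniform inputs with a constant noise rate satisfy dominance.

We prepare the theorem with three lemmas. The first steers the states in the right direction with positive probability.

**Lemma 2.** *Let $\gamma>0$. There is a fixed sequence of fewer than $2n$ samples and values of $\xi$, called a* round, *that has probability $\omega>0$ and acts as follows from any state.*

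- *Every wrong state falls by at least $1$ or ends at $1-N$.*
- *No target state falls.*
- *If the initial clause is clean, every target state rises by at least $1$ or ends at $N$.*

**Proof:** Since $\mu^+(\ell=0)>0$, each wrong $\ell$ has a sample $(X^\ell,1)$ of positive probability with $C^*(X^\ell)=1$ and $\ell(X^\ell)=0$. Present these samples in turn, with $\xi_e=1$ for wrong literals and $\xi_e=0$ for target literals. By (1), no wrong state rises, and $z_\ell$ falls on $X^\ell$. On that sample each target has increment $C(X^\ell)\ge0$, which is $1$ if $C$ is clean. ∎

Keep $U=\max(0,\max_\ell z_\ell)$, and define

$$
Z=\max\big(0,\max_j(-z_j)\big),\qquad M=\max\big(0,\max_ez_e\big),\qquad H=\sum_{j\in C^*}(M-z_j),
$$

$$
V=Z+\frac2\gamma\,U+\frac2{\gamma\kappa}\,H .
$$

Then $0\le V\le KN$, and $V$ changes by at most $K$ per step. The quantity $\rho=\max(U,Z)$ measures how far the states are from producing $C^*$.

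**Lemma 3.** *Assume dominance and $\gamma>0$. For every $\delta>0$ there is $L_0$ such that, for all $L\ge L_0$, all $N$, and all initial states with $\rho>2L$,*

$$
E[V(L)-V(0)]\le\delta L-\gamma\,E\sum_{t<L}\chi(C_t)-L\,\mathbf 1\{U(0)>2L\}. \tag{13}
$$

**Proof:** Suppose that (13) fails along a sequence $L\to\infty$. By (4), for large $L$ in this sequence there is an $L^{2/3}$-regular trajectory on $[0,L]$ with

$$
V(L)-V(0)+\gamma\sum_{t<L}\chi(C_t)+L\,\mathbf 1\{U(0)>2L\}>\delta L/2 . \tag{14}
$$

*Passage to a limit.* Mark the numbers $1-N$, $0$, $N$ and all $z_e(0)$ on the line. Whenever two consecutive marks are more than $3L$ apart, shorten the gap to $3L$, keeping $0$ fixed. Translate the trajectories and the end states accordingly. Marks on opposite sides of such a gap cannot meet within $L$ steps. So this operation preserves the clauses, the clipping, the increments of $V$, and the truth values of $U(0)>2L$ and $Z(0)>2L$. All states are now $O(L)$.

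Divide time and space by $L$, and interpolate linearly. Pass to a subsequence along which:

- the indicator in (14) is constant;
- the lower and upper end states converge, to limits at most $-2$ and at least $2$;
- the paths converge uniformly to $1$-Lipschitz functions $\zeta_e$ on $[0,1]$;
- for each clause $C$, the function $t\mapsto\mathbf 1\{C_{\lfloor Lt\rfloor}=C\}$ converges weakly to a function $\nu_t(C)$.

For almost every $t$, $\nu_t$ is a probability distribution on clauses. A bar denotes an average over $\nu_t$. We now evaluate $U,Z,M,H,V,\rho$ at $\zeta(t)$, and note that $\rho\ge1$ throughout. The following facts hold for almost every $t$.

1. If $\zeta_e>0$, then $e$ belongs to every clause in the support of $\nu_t$. If $\zeta_e<0$, it belongs to none.
2. Away from the lower end, $\dot\zeta_e\le\bar d_e$. Away from the upper end, $\dot\zeta_e\ge\bar d_e$. This is the limit of (5).
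3. Two Lipschitz functions have equal derivatives where they agree. In particular, $\zeta_e=0$ implies $\dot\zeta_e=\bar d_e=0$.

*The derivative of $H$.* We claim that

$$
M>0\quad\Longrightarrow\quad\dot H\le-\kappa\bar f . \tag{15}
$$

A literal attaining $M$ is included, so $\dot M\le\bar d_0$ by Lemma 1(a). For a target with $\zeta_j<M$, the same lemma gives

$$
\dot M-\dot\zeta_j\le-\kappa\sum_C\nu_t(C)\,P(C=1,j=0).
$$

If $\zeta_j=M$, both sides are zero. Summing over $j$ and using $f(C)\le\sum_jP(C=1,j=0)$ proves (15).

*The derivative of $V$.* There are three cases.

*Case A: $M>0$ and some wrong $\ell$ has $\zeta_\ell=U$.* This covers every time with $U>0$. Lemma 1(b) gives $\dot U\le\bar f-\gamma$. Together with $\dot Z\le1$ and (15), this yields

$$
\dot V\le1+\tfrac2\gamma(\bar f-\gamma)-\tfrac2\gamma\bar f=-1 .
$$

*Case B: every wrong $\ell$ has $\zeta_\ell<0$.* Then $\bar\chi=1$, and every target has $\bar d_j\ge\gamma$ by Lemma 1(b).

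*Case C: $M=0$ and some wrong $\ell$ has $\zeta_\ell=0$.* Then $\bar d_\ell=0$. Let $j$ be a target with $\zeta_j<0$.

- If $\zeta_{\neg\ell}<0$, then (12) gives $\bar d_j\ge2\gamma\bar\chi$.
- If $\zeta_{\neg\ell}=0$, then $\bar d_{\neg\ell}=0$, and Lemma 1(c) gives $\bar d_j+\bar d_{\neg j}=0$. Applying (12) to the wrong literal $\neg j$ gives $\bar d_j-\bar d_{\neg j}\ge2\gamma\bar\chi$. Hence $\bar d_j\ge\gamma\bar\chi$.

In Cases B and C we have $U=0$, $\dot U=0$ and $Z>0$. Every target with $\zeta_j<0$ has $\dot\zeta_j\ge\gamma\bar\chi$, so $\dot Z\le-\gamma\bar\chi$. Also $\dot H\le0$. This follows from (15) if $M>0$. If $M=0$, it holds because $\dot M=0$ and no target has a negative derivative.

Thus $\dot V\le-\gamma\bar\chi$ almost everywhere. If the indicator in (14) is $1$, then $U\ge1$ throughout, so $\bar\chi=0$ and $\dot V\le-1$. In either case, integration over $[0,1]$ contradicts the limit of (14). ∎

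**Lemma 4.** *Let $\Phi\ge0$ be a function on the states of a finite Markov chain. Let $0<\theta\le1/2$, $\lambda\ge0$, and let $T\ge1$ be an integer. Suppose that:*

- *from every state with $\Phi<1$, we have $E\Phi(1)\le(1-\theta)\Phi(0)+\lambda$;*
- *from every state, the chain visits $\{\Phi\le1/2\}$ within $T$ steps with probability at least $2\theta$.*

*Then $P(\Phi(t)\ge1)\le(1-\theta)^{\lfloor t/T\rfloor}+T\lambda/\theta$.*

**Proof:** Put $\Psi=\min(\Phi,1)$. Then $\Psi(t)-\lambda t$ is a supermartingale. We claim that $E\Psi(T)\le(1-\theta)\Psi(0)+T\lambda$ from every state. If $\Phi(0)<1$, the first step supplies the contraction. Otherwise, stop at the first visit to $\{\Phi\le1/2\}$ or at time $T$, whichever comes first. At that time $E\Psi\le1-\theta$, and the claim follows by optional stopping. Iterating the claim proves the lemma. ∎

**Theorem 2.** *Let $C^*$ be a conjunction of any length. Assume dominance and $s_-<s<s_+$. Then for all $N$, all $t$ and every initial state,*

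$$
P(C_t\ne C^*)\le K\big(e^{-t/(KN)}+Ne^{-\gamma N}\big).
$$

**Proof:** We may assume that $N$ is large. We first use Lemma 3 on two time scales to obtain a strictly negative drift for $V$.

Choose $L_1$ so that (13) holds with $\delta=1/4$, and put $\varepsilon=\gamma\omega^{2L_1}/(8L_1)$. Choose $L_2=JL_1$, with an integer $J\ge16n$, so that (13) holds with $\delta=\varepsilon$. We claim that

$$
\rho(0)>3L_2\quad\Longrightarrow\quad E[V(L_2)-V(0)]\le-\varepsilon L_2 . \tag{16}
$$

From such a state, $\rho>2L_1$ throughout $[0,L_2]$. Let $\varphi$ be the average of $P(U(iL_1)>2L_1)$ over $0\le i<J$.

- If $\varphi\ge1/2$, sum (13) over the $J$ blocks of length $L_1$. The expected change of $V$ is at most $(1/4-\varphi)L_2\le-\varepsilon L_2$.
- If $\varphi<1/2$, use Lemma 2. From a state with $U\le2L_1$, a run of $2L_1$ rounds produces a clean clause after a fixed number of steps, fewer than $4nL_1$. Apply this at the times $iL_1$ with $i\le J-4n$. The expected number of clean times before $L_2$ is at least $\omega^{2L_1}(J/2-4n)\ge2\varepsilon L_2/\gamma$. Now (13) with $L=L_2$ gives (16).

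By (16), optional stopping and $0\le V\le KN$, the expected time to reach $\rho\le3L_2$ is at most $KN$. By Markov's inequality, this happens within $KN$ steps with probability at least $1/2$.

Let $\Phi=\sum_e\exp(-\gamma h_e)$, and choose an integer $r$ with $2ne^{-\gamma r}\le1/2$. From a state with $\rho\le3L_2$, a run of $6L_2+r$ rounds makes every signed state at least $r$. So from any state, $\{\Phi\le1/2\}$ is visited within $KN$ steps with probability at least $1/K$.

If $\Phi<1$, the clause is $C^*$. Every signed state then has an unclipped increment of mean at least $\gamma$. Hoeffding's lemma gives

$$
E\Phi(1)\le e^{-\gamma^2/2}\,\Phi(0)+2ne^{-\gamma N},
$$

where the last term accounts for clipping. Lemma 4 completes the proof. ∎

**Remark 2.** Take uniform inputs, a conjunction of $k<n$ literals, and a noise rate $\eta<1/2$. Then $p=\eta+(1-2\eta)2^{-k}$, and the window is

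$$
\frac{2^kp}{1-\eta}<s<2^{k+1}p .
$$

It is nonempty for all such $k$, $n$ and $\eta$. In contrast to Theorem 1, the constant $K$ in Theorem 2 may depend on $n$, and our proof does not make it explicit.

The next result shows that IDENTITY and NOT are the only conjunctions for which linear-time convergence holds throughout the window under every input distribution.

**Proposition 2.** *For every $k\ge2$, there are noise-free data for a conjunction of $k$ literals, with window $(1,2)$, for which the following holds. If $1<s<2$ and all states start at $1-N$, then $C^*$ is reached by time $t$ with probability at most $Kte^{-N/K}$.*

**Proof:** Let $C^*=\{x_1,\dots,x_k\}$, $n=k+1$ and $g=x_n$. Let $x_2=\dots=x_k$. Give $(x_1,x_2,g)$ the values $111$ and $110$ with probability $1/20$ each, and $010$ and $100$ with probability $9/20$ each. Then $p=m=1/10$ and $m'=1/20$. For every literal $e\ne g$,

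$$
d_g(\emptyset)=\tfrac{19}{20}-q,\qquad d_e(\emptyset)\le\tfrac{11}{20}-q,\qquad d_e(\{g\})\le d_g(\{g\})=\tfrac1{20}-q<0 .
$$

So $\Delta_e-\frac34\Delta_g$ has negative mean at both clauses $\emptyset$ and $\{g\}$.

Consider the first time at which some $e\ne g$ is included. If $z_g$ has exceeded $N/6$ by then, the increments $\Delta_g$ sum to at least $N/6-1$ over an interval on which the clause is $\{g\}$. Otherwise, over the last climb of $z_e$ from $1-N$ to $1$,

$$
\sum\big(\Delta_e-\tfrac34\Delta_g\big)\ge N-\tfrac34\cdot\tfrac76N=N/8 .
$$

In both cases, bounded increments with uniformly negative conditional means have accumulated to order $N$. By Hoeffding's lemma, the exponential of a small multiple of such a sum is a supermartingale. Each starting time therefore contributes probability at most $Ke^{-N/K}$, and a union bound finishes the proof. ∎

### 3.4 The case of competing patterns

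We finally drop the assumption of bounded noise and return to one bit. As in [3], let $a=P(y=1\mid x=1)$, $b=P(y=1\mid x=0)$ and $c=P(x=1)$, all in $(0,1)$. Put

$$
A=ac,\qquad B=b(1-c),\qquad B'=(1-b)(1-c),\qquad p=A+B .
$$

The window of IDENTITY is $(s_2,s_6)=\big(p/A,\ p/((1-a)c)\big)$, and the window of NOT is $(p/B,\ p/B')$.

Suppose that $a>b>1/2$ and that $c$ is small, so that the two windows are disjoint. The analysis of biased data in [3, Section 3.2] predicts convergence to the rare IDENTITY pattern for every $s\in(s_2,s_6)$. This overlooks a joint effect. The TA of $x$ can oscillate around its decision boundary, and the steps during which it excludes $x$ can suffice to keep $\neg x$ included.

**Theorem 3.** *Let $s>s_2$, and suppose that some $\beta\in(1/2,1)$ satisfies*

$$
\frac{B'}{2\beta-1}+\frac q\beta<B . \tag{17}
$$

*Then for every initial state, with $K$ also depending on $\beta$,*

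$$
\limsup_{t\to\infty}P(\neg x\notin C_t)\le KN^2\Big(\frac{\beta sA}{B^2}\Big)^N .
$$

**Proof:** We may assume that $N$ is large. Write $u=z_x$ and $v=z_{\neg x}$, and put $\alpha=\beta/(2\beta-1)>1$. Define

$$
\Phi=\begin{cases}\beta^v&\text{if } v\ge1,\ u\le0,\\ \alpha\beta^v&\text{if } v\ge1,\ u=1,\\ 1&\text{otherwise.}\end{cases}
$$

We verify the two conditions of Lemma 4.

*Contraction.* Let $v\ge1$ and $u\le1$. The next state still has $u\le1$. If it has $v=0$, the first two formulas remain upper bounds for $\Phi$. Clipping adds at most $\lambda=\alpha\beta^N$, so we ignore it below. Put $\phi(r)=1-1/s+1/(sr)$.

- If $u=1$, the clause is contradictory. In expectation, $\Phi$ is multiplied by at most $1-p+p\,\phi(\alpha)\phi(\beta)$. This is less than $1$, because $\phi(\alpha)$ and $\phi(\beta)$ are distinct and sum to $2$.
- If $u\le0$, the clause is $\neg x$. The expected relative change of $\Phi$ is at most

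$$
B'(\alpha-1)+(A+B\beta)\phi(\beta)-p\le(1-\beta)\Big(\frac{B'}{2\beta-1}+\frac q\beta-B\Big)<0 .
$$

*Entrance.* While $u\ge1$, the state $u$ rises with probability at most $A(1-1/s)$ and falls with probability at least $B/s$. The ratio of these bounds is $\Lambda=(s-1)A/B>1$. The function $\sum_{i=1}^u\sum_{l=0}^{N-i}\Lambda^l$ is at most $N^2\Lambda^N$, and its expected increment is at most $-B/s$. So from any state, $u\le0$ is reached within $KN^2\Lambda^N$ steps with probability at least $1/2$.

Choose an integer $r$ with $\beta^r\le1/2$. From a state with $u\le0$, present $N+r$ consecutive samples $(0,1)$ with $\xi_{\neg x}=0$. This keeps $u\le0$ and raises $v$ to at least $r$, so that $\Phi\le1/2$. It has probability $\big(B(1-1/s)\big)^{N+r}$.

Lemma 4 therefore applies with $T\le KN^2\Lambda^N$ and $\theta=\big(B(1-1/s)\big)^N/K$. Since $\neg x\notin C_t$ implies $\Phi=1$, the term $T\lambda/\theta$ gives the stated bound. ∎

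**Remark 3.** Take $a=0.95$, $b=0.9$, $c=0.01$ and $s=120$. The window of IDENTITY is about $(94.8,1801)$, and that of NOT is about $(1.01,9.10)$. With $\beta=0.6$, the left side of (17) is below $0.51$, while $B=0.891$ and $\beta sA/B^2<0.87$. So the long-run probability of IDENTITY tends to $0$ exponentially in $N$, where [3] predicts that it tends to $1$.

More generally, let $a>b>1/\sqrt2$ and $s=\sigma s_2$ with a fixed $\sigma\in(1,2b^2)$. Choosing $1/(2b)<\beta<b/\sigma$ gives the same conclusion for all sufficiently small $c$. This does not exclude convergence to IDENTITY for larger values of $s$ in its window.

## 4 Conclusions

We have analyzed a one-clause TM on $n$ bits under bounded, input-dependent label noise. For the IDENTITY- and NOT operators, an explicit window of $s$ characterizes convergence under every input distribution, apart from its two endpoints. With fixed margins, logarithmically many samples suffice. The same window governs arbitrary conjunctions under dominance. Without dominance the clause can be trapped for an exponential time, and without bounded noise it can miss the intended operator even over an infinite horizon.

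Three questions remain open here: the behaviour at the endpoints of the window, the dependence on $n$ in Theorem 2, and the extension of these bounds to several clauses coupled by a voting target.
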